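# Look-Ahead Heavy-Ball Q-Value Iteration Accelerates Every Finite MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that momentum with constant coefficients accelerates Q-value iteration (QVI) for control on every finite Markov decision process (MDP) as the discount factor $\gamma$ approaches one. The method is heavy-ball QVI with the Bellman residual evaluated far ahead along the current direction of motion. For all rewards and all initial points, it needs $\widetilde O((n\tau)^{5/2}/\sqrt{1-\gamma})$ iterations. Here $n$ is the number of state-action pairs and $\tau$ is a hitting time of the transition kernel. No reversibility, ergodicity, restart or safeguard is required. The square root is optimal for this recursion, and the classical heavy-ball and Nesterov updates cannot attain it. The joint spectral radius (JSR) cannot detect it either: on a four-state MDP, the JSR is at least $1-O(1-\gamma)$ for every choice of parameters.

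## 1 Introduction

QVI solves a discounted MDP in a number of iterations proportional to $1/(1-\gamma)$ (Puterman 1994). Momentum reduces this to $1/\sqrt{1-\gamma}$ when one evaluates a fixed policy with a reversible transition matrix (Goyal and Grand-Clément 2023; Farahmand and Ghavamzadeh 2021). These guarantees do not cover control, where the greedy policy depends on the iterate.

D. Lee (2026a) treats control by writing heavy-ball QVI as a switched linear system (SLS). Under a gap condition on the projected switching family, a sufficiently small momentum then lowers the JSR. That result leaves open whether constant momentum can give the square-root speed-up globally, and what happens without the gap condition.

We answer both questions for the recursion

$$
\begin{aligned}
\hat Q_k&=Q_k+\beta(Q_k-Q_{k-1}),\\
Q_{k+1}&=Q_k+\alpha\bigl(F(\hat Q_k)-\hat Q_k\bigr)+\eta(Q_k-Q_{k-1}),\qquad Q_{-1}=Q_0,
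\end{aligned}\tag{1.1}
$$

where $F$ is the Bellman optimality operator. Each iteration uses one evaluation of $F$ and one stored iterate. Heavy-ball QVI is the case $\beta=0$, and Nesterov's update is the case $\beta=\eta$.

We take the *look-ahead* $\beta$ large and the step-size $\alpha$ correspondingly small. With constants that depend only on $n$, $\tau$ and $\gamma$, Theorem 6.1 gives

$$
\|Q_k-Q^\star\|_\infty\le \frac{C}{\omega^2}\Bigl(1-\frac\omega2\Bigr)^k\|Q_0-Q^\star\|_\infty,
\qquad
\omega\asymp\frac{\sqrt{1-\gamma}}{\bigl(n\tau\log\frac4{1-\gamma}\bigr)^{5/2}} .
$$

The MDP may be multichain or periodic, and it may have many optimal policies. For deterministic transitions, $\tau$ is at most the number of states.

No bound that holds under arbitrary switching can prove this theorem (Proposition 4.2). We use the convexity of $F$ to restrict the switching that actually occurs. The main step is a monotonicity inequality that bounds the deceleration of the iterates over short time windows by their deceleration over long ones.

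## 2 Related Work

Goyal and Grand-Clément (2023) introduce Nesterov and heavy-ball versions of value iteration and prove acceleration for reversible policy evaluation. They also give a lower bound for first-order methods that applies while the iteration count is below the number of states. Some dependence on the MDP is therefore unavoidable. Farahmand and Ghavamzadeh (2021) propose proportional-integral-derivative value iteration; the sequence $\hat Q_k$ in (1.1) is a reparametrized proportional-integral instance. Akian et al. (2022) accelerate affine problems whose spectrum lies in a prescribed complex region, and handle control through policy iteration.

The closest global analyses of constant momentum for control are the JSR results of D. Lee (2026a,b). To our knowledge, no earlier result gives a constant-coefficient momentum recursion a global $o(1/(1-\gamma))$ iteration bound on every finite MDP.

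Other methods use different mechanisms. Rank-one correction and deflation remove a slow direction (Bertsekas 1995; J. Lee et al. 2024; D. Lee 2026c). Connectivity also improves the convergence of ordinary value iteration (Mustafin, Olshevsky, and Paschalidis 2024). A multichain MDP, however, has several slow directions, and they depend on the policy. Anchoring uses time-varying weights to obtain $O(1/k)$ residual bounds (J. Lee and Ryu 2023; Zurek and Chen 2025). Policy iteration and linear programming can depend more mildly on $\gamma$, at the cost of solving linear systems.

The three-parameter form (1.1) is standard in optimization (Lessard, Recht, and Packard 2016). A long look-ahead acts as implicit Hessian damping (Alvarez et al. 2002; Alecsa, László, and Pinţa 2021). The limits of the plain heavy-ball method on smooth strongly convex functions are studied by Goujaud, Taylor, and Dieuleveut (2025) and Pasechnyuk-Vilensky and Takáč (2026). Those settings provide a gradient structure that the Bellman residual lacks.

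Our proof borrows two tools. Lemma A.2 is an explicit error bound of the type introduced by Hoffman (1952). Lemma 6.3 adapts the three-term recurrence of Baillon and Bruck (1996). Lemma 6.2 is similar in spirit to the one-sided estimate of Aronson and Bénilan (1979), although its proof is different.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\max v$ for the largest coordinate of $v$, and $a^+=\max\{a,0\}$. Vector inequalities are coordinatewise. A scalar in such an inequality stands for that multiple of the all-ones vector. The letter $C$ denotes an absolute constant whose value may change between occurrences. Proofs are given in the appendices.

### 3.2 Discounted Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, and put $n=|\mathcal S||\mathcal A|$. Let $P\in\mathbb R^{n\times|\mathcal S|}$ be the transition matrix, $R\in\mathbb R^n$ the reward, and $\gamma\in(0,1)$. Set

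$$
V_Q(s)=\max_aQ(s,a),\qquad F(Q)=R+\gamma PV_Q ,
$$

and let $Q^\star$ be the fixed point of $F$.

The set of deterministic stationary policies is $\Theta$. For a possibly randomized stationary policy $\mu$, define the stochastic matrix

$$
M^\mu\bigl((s,a),(s',a')\bigr)=P(s'\mid s,a)\,\mu(a'\mid s').
$$

**Definition 3.1.** A pair $(\pi,Z)$ with $\pi\in\Theta$ and $Z\subseteq\mathcal S$ is *proper* if $Z$ is reachable from every state under $\pi$. The *hitting time* of the kernel is

$$
\tau=1+\max_{(\pi,Z)\text{ proper}}\ \max_{s\in\mathcal S}\ \mathbb E^\pi_s\bigl[\min\{t\ge0:s_t\in Z\}\bigr].
$$

This number is finite for every finite MDP and does not depend on $R$ or $\gamma$. A proper set meets every recurrent class of its policy, so no connectivity assumption is involved. For deterministic transitions, $\tau\le|\mathcal S|$.

### 3.3 Switching Family and Joint Spectral Radius

The *rate* of (1.1) on a given MDP is the infimum of all $r>0$ such that $\|Q_k-Q^\star\|=O(r^k)$ for every $Q_0$.

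As in D. Lee (2026a), the augmented error $(Q_k-Q^\star,Q_{k-1}-Q^\star)$ follows an SLS with modes

$$
A_\mu=\begin{bmatrix}(1+\eta)I-\alpha(1+\beta)(I-\gamma M^\mu)&-\eta I+\alpha\beta(I-\gamma M^\mu)\\ I&0\end{bmatrix}.
$$

Its JSR is

$$
\rho=\lim_{k\to\infty}\max_{\pi_1,\dots,\pi_k\in\Theta}\|A_{\pi_k}\cdots A_{\pi_1}\|^{1/k}.
$$

Each $A_\mu$ is a convex combination of deterministic modes, and taking the convex hull preserves the JSR (Jungers 2009). Hence $\rho$ is at least the spectral radius of every $A_\mu$.

## 4 Classical Momentum and the JSR as Benchmarks

We begin with the limits of (1.1). Already a single cycle determines the best possible exponent and forces a long look-ahead.

**Proposition 4.1.** *Consider the one-action MDP that moves deterministically around a cycle of $m\ge2$ states, so that $\tau=m$.*

1. *For all real $\alpha,\beta,\eta$, the rate is at least $1-2\sqrt{1-\gamma}$.*
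2. *Let $B\ge0$ satisfy $1+B<m^2/\pi^2$. There is $K=K(m,B)$ such that the rate is at least $1-K(1-\gamma)$ for all $\gamma,\alpha,\eta$ and all $|\beta|\le B$.*

In particular, on the five-state cycle neither heavy-ball QVI nor Nesterov's update with $\eta\in[0,1]$ improves the order $1/(1-\gamma)$. The next proposition shows that the JSR stays at this order even when $\beta$ is unrestricted.

**Proposition 4.2.** *Consider four states on a cycle, with one action that stays in place and one that moves to the next state. For all real $\alpha,\beta,\eta$,*

$$
\rho\ge1-10^5(1-\gamma).
$$

## 5 Look-Ahead Heavy-Ball QVI

We now fix the parameters. Put $L=\log\frac4{1-\gamma}$ and $H=4\tau$. Let $C_0\ge4$ be an absolute constant, to be chosen in the proof of Theorem 6.1. The constants $C$ below do not depend on $C_0$.

**Assumption 5.1.** The integer $\lambda$ satisfies $\lambda\ge C_0n\tau L$ and $1-\gamma\le2\lambda^{-5}$. With $\kappa=\lambda^{-5}$, the parameters are

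$$
\alpha=\frac\kappa2,\qquad \beta=\frac1\kappa-1,\qquad \eta=1-2\omega+\frac{1-\gamma}2,\qquad\text{where }\ \omega=\sqrt{\alpha(1-\gamma)}.
$$

This assumption holds throughout Sections 5 and 6, except in Corollary 6.1. It implies

$$
\gamma\ge\tfrac12,\qquad H\le\lambda,\qquad \tfrac{1-\gamma}2\le\omega\le\kappa .
$$

To separate discounting from the transitions, define

$$
\Delta(s,a)=V_{Q^\star}(s)-Q^\star(s,a)\ge0,\qquad G(x)=\frac\gamma2\bigl(PV_{x-\Delta}-x\bigr).
$$

Let $E_0=\|Q_0-Q^\star\|$. For $k\ge0$, the position, velocity and look-ahead error are

$$
z_k=Q_{k-1}-Q^\star,\qquad w_k=Q_k-Q_{k-1},\qquad x_k=\hat Q_k-Q^\star=z_k+w_k/\kappa .
$$

The force due to discounting and damping, and a bound on its size, are

$$
d_k=-\frac{2\omega w_k+\omega^2z_k}{\kappa},\qquad \varphi_k=\frac{2\omega\|w_k\|+\omega^2\|z_k\|}{\kappa}.
$$

For $k<0$ we hold the system at rest by setting

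$$
z_k=x_k=z_0,\qquad w_k=0,\qquad d_k=-G(z_0),\qquad \varphi_k=E_0/\kappa .
$$

Finally, for every integer $k$, put

$$
g_k=G(x_k),\qquad h_k=g_k+d_k,\qquad m_k=w_k+d_k,\qquad \psi_k=\|h_k\|+\varphi_k .
$$

**Lemma 5.1.** *For every integer $k$,*

$$
\begin{aligned}
z_{k+1}&=z_k+w_k=(1-\kappa)z_k+\kappa x_k,\\
w_{k+1}&=w_k+\kappa h_k,\\
x_{k+1}&=x_k+w_k+h_k=x_k+g_k+m_k,
\end{aligned}\tag{5.1}
$$

*and*

$$
\|d_k\|\le\varphi_k,\qquad\|g_k\|\le\psi_k,\qquad\|m_{k+1}-m_k\|\le2\kappa\psi_k.\tag{5.2}
$$

*For $k\ge0$, the vector $p_k=w_k+\omega z_k$ satisfies*

$$
z_{k+1}=(1-\omega)z_k+p_k,\qquad p_{k+1}=(1-\omega)p_k+\kappa g_k,\qquad m_k+\omega x_k=\Bigl(1-\frac\omega\kappa\Bigr)p_k.\tag{5.3}
$$

If $g_k$ vanished, (5.3) would give the rate $1-\omega$. To control $g_k$, we read (5.1) as undiscounted value iteration for $x_k$ with a slowly varying additional reward $m_k$. Over a short block, this motion can be compared with a straight line toward an arbitrary point $y$.

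**Lemma 5.2.** *Let $k$ and $\ell\ge1$ be integers, let $\sigma\ge\ell^2$, and let $y,b\in\mathbb R^n$. Suppose that $G(\bar x)\le b$ for some $\bar x$. With $v=m_k-(y-x_k)/\sigma$,*

$$
\sum_{j=k}^{k+\ell-1}g_j+\ell v\ \le\ \ell\max(b+v)+3H(\psi_k+\|b\|)+\|G(y)\|+4\kappa\ell\sum_{j=k}^{k+\ell-1}\psi_j .\tag{5.4}
$$

The distance from $x_k$ to $\bar x$ does not appear in (5.4). We apply the lemma twice, aiming first at the solution and then at a future iterate.

## 6 Global Acceleration Certificate

Aiming at the solution bounds the error and the upward velocity.

**Lemma 6.1.** *For $k\ge0$, let*

$$
B_k=q^kE_0+\frac{\kappa H}{\lambda^2}\sum_{j=0}^{k-1}q^{k-j}\psi_j,\qquad q=1-\frac{3\omega}4 .
$$

*Then $\omega\|z_k\|\le CB_k$ and $w_k\le CB_k$.*

It remains to bound the accumulated size of $\psi_k$. Fix $N\ge0$ and put $\theta=(1-\omega/2)^{-1}$. For a nonnegative sequence $a$, write

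$$
[a]=\sum_{k=-\infty}^N\theta^ka_k,\qquad\Psi=[\psi],\qquad\Phi=[\varphi].
$$

Both $\Psi$ and $\Phi$ are finite, and our estimates will be uniform in $N$.

For integers $t$ and $\sigma\ge0$, define

$$
Y_\sigma(t)=-\sum_{i=0}^{\sigma-1}(1+\kappa i)h_{t-i},\qquad \Lambda_\sigma=\sum_{i=0}^{\sigma-1}(1+\kappa i).
$$

Summing (5.1) gives

$$
Y_\sigma(t)=x_k+\sigma w_k-x_{t+1},\qquad k=t+1-\sigma.\tag{6.1}
$$

Thus $Y_\sigma(t)$ measures how far the iterate falls below its constant-velocity prediction. The ratio $Y_\sigma(t)/\Lambda_\sigma$ is a weighted average of $-h$, that is, a scaled average deceleration. Let

$$
y_\sigma(t)=\bigl(\max Y_\sigma(t)\bigr)^+,\qquad J_\sigma=[y_\sigma].
$$

Aiming at $x_{t+1}$ shows that $y_\sigma(t)/\Lambda_\sigma$ is nondecreasing in $\sigma$, up to a small error. The pointwise statement is (B.4). Summing it over windows of length between $\lambda^2$ and $1/\omega$ gives the following bound.

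**Lemma 6.2.** *We have*

$$
\frac{J_{\lambda^2}}{\lambda^2}\le CL\Bigl(\frac H\lambda\Psi+\Phi\Bigr).
$$

The next lemma passes from windows of length $\lambda^2$ to single steps.

**Lemma 6.3.** *We have*

$$
J_1\le\frac{J_{\lambda^2}}{\lambda^2}+\frac C\lambda\Psi .
$$

These two lemmas control the negative part of $h_k$. Its positive part is then controlled as well, because Lemma 6.1 bounds the velocity from above. This yields the main result.

**Theorem 6.1.** *There are absolute constants $C_0$ and $C$ with the following property. For every finite MDP and every $Q_0\in\mathbb R^n$, the recursion (1.1) under Assumption 5.1 satisfies*

$$
\|Q_k-Q^\star\|\le\frac C{\omega^2}\Bigl(1-\frac\omega2\Bigr)^k\|Q_0-Q^\star\|\qquad\text{for all }k\ge0,
$$

*where $\omega=\sqrt{(1-\gamma)/(2\lambda^5)}$.*

**Corollary 6.1.** *For every finite MDP and every $\gamma\in(0,1)$, there are constant parameters, depending only on $n,\tau,\gamma$, with the following guarantee. For every $Q_0$ and every $\delta\in(0,1)$, we have $\|Q_k-Q^\star\|\le\delta\|Q_0-Q^\star\|$ whenever*

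$$
k\ge C\,\frac{(n\tau L)^{5/2}}{\sqrt{1-\gamma}}\Bigl(L+\log\frac1\delta\Bigr).
$$

*Any upper bound on $\tau$ may be used in its place. For deterministic MDPs, one may use $|\mathcal S|$.*

By Proposition 4.1, the dependence on $\gamma$ is optimal for (1.1) up to logarithms. The same proposition shows that the look-ahead must in general grow at least quadratically in $\tau$.

## 7 Example

Consider the four-state MDP of Proposition 4.2, for which $n=8$ and $\tau=4$. Take $\lambda=\lceil32C_0L\rceil$ and let $\gamma$ be sufficiently close to one. For every reward vector,

$$
\text{rate}\ \le\ 1-\frac{\sqrt{1-\gamma}}{C\log^{5/2}\frac4{1-\gamma}},
\qquad\text{whereas}\qquad
\rho\ \ge\ 1-10^5(1-\gamma).
$$

An arbitrary switching signal may mix staying and moving in any proportion. This creates slowly rotating modes at every time scale, and those modes determine the lower bound on $\rho$. Theorem 6.1 shows that greedy switching cannot sustain their slow decay, whatever the rewards and the initial point.

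## 8 Conclusion

Constant momentum achieves the square-root dependence on the effective horizon for control, up to logarithms, on every finite MDP. A long look-ahead is necessary for this, and the JSR cannot certify it.

The theorem concerns exact, synchronous Bellman evaluations and requires an upper bound on $\tau$. Its polynomial factor is large, so the bound improves on QVI only for long horizons. We do not know the best dependence on $n$ and $\tau$, or whether the logarithm in the rate can be removed.

# Appendix

## A Auxiliary Facts

### A.1 Convexity of the Residual

**Lemma A.1.** *The coordinates of $G$ are convex, $G(0)=0$, and $G$ is $1$-Lipschitz. Let $T=I+G$. If $\pi$ is greedy for $Q^\star+x$ and $W=I+\frac\gamma2(M^\pi-I)$, then $W$ and $2W-I$ are stochastic, and*

$$
T(x)-T(y)\le W(x-y)\le\max(x-y)\qquad\text{for all }y.\tag{A.1}
$$

*Proof.* We have $G(x)=\max_{\pi\in\Theta}\frac\gamma2\bigl(M^\pi(x-\Delta)-x\bigr)$, and a greedy policy attains this maximum in every coordinate. This gives convexity, the Lipschitz bound and (A.1). Since $\min_a\Delta(s,a)=0$, we have $G(0)=0$. Finally, $2W-I=(1-\gamma)I+\gamma M^\pi$. ∎

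### A.2 Error Bound for Bellman Inequalities

For nonempty action sets $\mathcal B(s)\subseteq\mathcal A$, put

$$
U(x)(s)=\max_{a\in\mathcal B(s)}(x-\Delta)(s,a),\qquad G_{\mathcal B}(x)=\frac\gamma2\bigl(PU(x)-x\bigr).
$$

**Lemma A.2.** *Let $\gamma\ge1/2$, and suppose that $G_{\mathcal B}(\bar x)\le b$ for some $\bar x$. If $G_{\mathcal B}(x)\le b+\delta$ for a scalar $\delta\ge0$, then there is a vector $u$ with $0\le u\le H\delta$ and $G_{\mathcal B}(x+u)\le b$.*

*Proof.* Put $V=U(x)$ and $c=2b/\gamma$, so that $PV-c\le x+4\delta$. For $a\in\mathcal B(s)$, define

$$
e(s,a)=(PV-c-\Delta)(s,a)-V(s)\le4\delta .
$$

Consider the system

$$
v\ge0,\qquad e(s,a)+(Pv)(s,a)\le v(s)\quad\text{for all }s\text{ and }a\in\mathcal B(s).
$$

Adding a large constant to $U(\bar x)-V$ gives a solution. The coordinatewise infimum $v$ of all solutions is again a solution. Call an action *tight* if its inequality is an equality at $v$, and let $Z=\{s:v(s)=0\}$.

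Every state can reach $Z$ through tight actions. Otherwise, the states that cannot do so form a nonempty set that is disjoint from $Z$ and closed under tight actions. Lowering $v$ by a small constant on that set preserves all inequalities, which contradicts minimality.

At each state outside $Z$, choose a tight action that begins a shortest tight path to $Z$. Together with arbitrary actions on $Z$, this defines a policy $\pi$ for which $(\pi,Z)$ is proper. By tightness, $v(s)$ is the expected sum of $e$ before $Z$ is reached. Hence $v\le4(\tau-1)\delta$.

Set $x'=\max\{x,\,P(V+v)-c\}$ coordinatewise. Then $0\le x'-x\le4\tau\delta$. The inequalities for $v$ give $U(x')\le V+v$. Therefore $PU(x')-c\le x'$, which means $G_{\mathcal B}(x')\le b$. ∎

### A.3 Averages and Weighted Sums

Let $W_k$ be the matrix in Lemma A.1 for $x=x_k$. Define

$$
\xi_k=\sum_{j\ge1}\kappa(1-\kappa)^{j-1}\|g_{k-j}\| .
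$$

**Lemma A.3.** *Under Assumption 5.1, the following statements hold.*

1. *For every integer $k$, we have $G(z_k)\le\xi_k$ and $(I-W_k)w_k\le\kappa(\xi_k+\psi_k)$.*
2. *For a nonnegative sequence $a$ and $j\ge0$, we have $[a_{\cdot-j}]\le\theta^j[a]$. If $j\le2/\omega$, this is at most $C[a]$.*
3. *We have $[\xi]\le2\Psi$ and $[\,\|g_{\cdot+1}\|\,]\le C\Psi$.*

*Proof.* By (5.1), $z_k=\sum_{j\ge1}\kappa(1-\kappa)^{j-1}x_{k-j}$. Jensen's inequality gives $G(z_k)\le\xi_k$. Since $w_k=\kappa(x_k-z_k)$, (A.1) gives

$$
(I-W_k)w_k\le\kappa\bigl(G(z_k)-g_k\bigr).
$$

This proves part 1. Part 2 follows by shifting the index and using $\theta\le e^\omega$.

For part 3, first note that

$$
\sum_{j\ge1}\kappa(1-\kappa)^{j-1}\theta^j=\frac{\kappa}{\kappa-\omega/2}\le2,
$$

so $[\xi]\le2\Psi$. In the second sum, only the term $\theta^N\|g_{N+1}\|$ needs attention. The Lipschitz bound gives $\|g_{N+1}\|\le2\psi_N+\|w_N\|$. Telescoping from $w_0=0$ gives

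$$
\theta^N\|w_N\|\le\sum_{k=0}^{N-1}\theta^{k+1}\Bigl(\kappa\|h_k\|+\frac\omega2\|w_k\|\Bigr)\le\theta\kappa\Psi .\qquad∎
$$

### A.4 Roots of the Fixed-Policy Polynomial

In this subsection, $\alpha\ne0$, $\beta$ and $\eta$ are arbitrary real numbers. Put $\varepsilon=1-\gamma$ and $c=(1-\eta)/\alpha$. If $\nu$ is an eigenvalue of $M^\mu$ and $a=1-\gamma\nu$, then both roots $\zeta_1,\zeta_2$ of

$$
\chi_a(\zeta)=(\zeta-1)(\zeta-\eta)+\alpha a\bigl((1+\beta)\zeta-\beta\bigr)
$$

are eigenvalues of $A_\mu$.

**Lemma A.4.** *Suppose that $|\zeta_1|,|\zeta_2|\le r<1$. Put $X=c/a+1+\beta$ and $\varsigma=|\operatorname{Im}a|/|a|$. Then*

$$
(1-r)^2\le|\alpha a|\le4,\qquad|\alpha(1+\beta)\operatorname{Im}a|\le2,\qquad 1\le\operatorname{Re}X\le|X|\le\frac2{1-r},\tag{A.2}
$$

*and*

$$
\varsigma\le1-\frac1{2\operatorname{Re}X}+2|\operatorname{Im}X|,\qquad \varsigma^2|a|\le2|\alpha|\,|c+(1+\beta)a|^2.\tag{A.3}
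$$

*Proof.* The numbers $1-\zeta_j$ have product $\alpha a$ and sum $\alpha(c+(1+\beta)a)$. Their reciprocals $u_j=r_j+iy_j$ therefore have product $1/(\alpha a)$ and sum $X$. Moreover, $r_j\ge1/2$ and $|u_j|\le1/(1-r)$. These facts give (A.2), and also $\varsigma=|\operatorname{Im}(u_1u_2)|/|u_1u_2|$.

Assume $r_1\le r_2$. We have

$$
\operatorname{Im}(u_1u_2)=(r_2-r_1)y_1+r_1\operatorname{Im}X,\qquad|u_1u_2|\ge\max\{r_2|y_1|,\ r_1/2\}.
$$

Thus $\varsigma\le1-r_1/r_2+2|\operatorname{Im}X|$, which gives the first part of (A.3).

For the second part, use $|\operatorname{Im}(u_1u_2)|\le|X|\max_j|u_j|$. It gives $\varsigma\min_j|u_j|\le|X|$, and hence $\varsigma\max_j|u_j|\le2|X|$. Multiplying these two bounds finishes the proof. ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 4.1

We may assume that the rate $r$ is less than one. Then $\alpha\ne0$, since otherwise the iterates never move.

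The error recursion is linear. Along an eigenvector, its scalar solution with $e_{-1}=e_0=1$ satisfies

$$
e_k-\zeta_2e_{k-1}=\zeta_1^k(1-\zeta_2).
$$

Since $\chi_a(1)=\alpha a\ne0$, neither root equals one. Both roots therefore have modulus at most $r$, and Lemma A.4 applies to every $m$th root of unity $\nu$.

Some such $\nu$ has nonpositive real part. For it, $|a|\ge1$, so $|\alpha|\le4$. Taking $\nu=1$ now gives $(1-r)^2\le4\varepsilon$, which proves part 1.

If part 2 fails, there is a sequence of discounts and parameters with $|\beta|\le B$ and $(1-r)/\varepsilon\to\infty$. Along it, $\varepsilon\to0$. By (A.2) with $a=\varepsilon$,

$$
|c+(1+\beta)\varepsilon|\le\frac{2\varepsilon}{1-r},\tag{B.1}
$$

so $c\to0$. For $\nu=e^{2\pi i/m}$, it follows that $\varsigma\to\cos(\pi/m)$ and $X-(1+\beta)\to0$. Then (A.3) gives

$$
1-\frac{\pi^2}{2m^2}\le\cos\frac\pi m\le1-\frac1{2(1+B)} .
$$

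This contradicts $1+B<m^2/\pi^2$. ∎

### B.2 Proof of Proposition 4.2

Suppose that $\rho<1-K\varepsilon$ with $K=10^5$. Then $\gamma\ge1/2$. Also $\alpha\ne0$, since otherwise every mode has eigenvalue one.

The policy that moves with probability $t\in[0,1]$ has transition eigenvalues $1$ and $1-t+it$. Lemma A.4 therefore applies, with $r=1-K\varepsilon$, to $a=\varepsilon$ and to

$$
a_t=\varepsilon+\gamma t-i\gamma t .
$$

At $t=1$, (A.2) gives $|\alpha|\le4$ and $|\alpha(1+\beta)|\le4$. At $a=\varepsilon$, it gives $|\alpha|\ge K^2\varepsilon$ and (B.1). Consequently,

$$
|c|\le\frac2K+\frac4{K^2}<3\cdot10^{-5}.
$$

Choose $t=|\alpha|/K$, which lies in $[\varepsilon,1]$. Then $t/2\le|a_t|\le3t$ and $\varsigma\ge1/6$. The second inequality in (A.3) gives

$$
\frac t{72}\le4|\alpha|\bigl(c^2+9(1+\beta)^2t^2\bigr)\le4|\alpha|c^2+\frac{576\,t^2}{|\alpha|}.
$$

Hence $1\le288Kc^2+41472/K<0.03+0.42$, a contradiction. ∎

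### B.3 Proof of Lemma 5.1

Since $F(Q^\star+x)-Q^\star=\gamma PV_{x-\Delta}$, we have

$$
\alpha\bigl(F(\hat Q_k)-\hat Q_k\bigr)=\kappa g_k-\omega^2x_k .
$$

Use $x_k=z_k+w_k/\kappa$ and $\omega^2/\kappa=(1-\gamma)/2$. For $k\ge0$, (1.1) becomes

$$
w_{k+1}=(1-2\omega)w_k-\omega^2z_k+\kappa g_k .
$$

Together with $z_{k+1}=z_k+w_k$, this gives (5.1) and (5.3) by substitution. For $k<0$, (5.1) holds because $w_k=h_k=0$.

The first two bounds in (5.2) follow from the definitions and $\|G(z_0)\|\le E_0$. For $k\ge0$,

$$
m_{k+1}-m_k=(\kappa-2\omega)h_k-\frac{\omega^2}\kappa w_k ,
$$

which has norm at most $\kappa\psi_k$. For $k=-1$, the norm is at most $2E_0=2\kappa\psi_{-1}$. For $k<-1$, the difference is zero. ∎

### B.4 Proof of Lemma 5.2

Lemma A.2, with all actions allowed, provides $u$ such that

$$
0\le u\le H(\psi_k+\|b\|),\qquad G(x_k+u)\le b .
$$

Put $f=(y-x_k)/\sigma$ and $\tilde x_j=x_k+u+jf$ for $0\le j\le\ell$. These points lie on the segment from $x_k+u$ to $y+u$. Convexity and the Lipschitz bound give

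$$
G(\tilde x_j)\le b+\frac\ell\sigma K,\qquad K=\|b\|+\|G(y)\|+\|u\| .
$$

By (5.1),

$$
x_{k+j+1}-\tilde x_{j+1}=T(x_{k+j})-T(\tilde x_j)+G(\tilde x_j)+v+(m_{k+j}-m_k).
$$

Apply (A.1), take maxima, and sum over $j<\ell$. Since $x_k-\tilde x_0\le0$ and $\ell^2\le\sigma$,

$$
\max(x_{k+\ell}-\tilde x_\ell)\le\ell\max(b+v)+K+\sum_{j=0}^{\ell-1}\|m_{k+j}-m_k\| .
$$

On the other hand,

$$
x_{k+\ell}-\tilde x_\ell=\sum_{j=0}^{\ell-1}g_{k+j}+\ell v-u+\sum_{j=0}^{\ell-1}(m_{k+j}-m_k).
$$

Now (5.4) follows from the two bounds

$$
K+\|u\|\le3H(\psi_k+\|b\|)+\|G(y)\|,\qquad\sum_{j=0}^{\ell-1}\|m_{k+j}-m_k\|\le2\kappa\ell\sum_{j=0}^{\ell-1}\psi_{k+j}.\qquad∎
$$

### B.5 Proof of Lemma 6.1

*Upper bound on $p_k$.* Let $k\ge0$ and $1\le\ell\le\lambda^2$. In this paragraph, sums without limits run over $k\le j<k+\ell$.

Apply Lemma 5.2 with $y=b=\bar x=0$ and $\sigma=1/\omega\ge\ell^2$. By (5.3), $v=(1-\omega/\kappa)p_k$. Write

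$$
p_k+\kappa\sum g_j=\bigl(1-\ell(\kappa-\omega)\bigr)p_k+\kappa\Bigl(\sum g_j+\ell v\Bigr).
$$

Since $0\le\ell(\kappa-\omega)\le1$, (5.4) gives

$$
p_k+\kappa\sum g_j\le\max p_k+3\kappa H\psi_k+4\kappa^2\ell\sum\psi_j .
$$

By (5.3), $p_{k+\ell}$ differs from $(1-\omega)^\ell(p_k+\kappa\sum g_j)$ by at most $\kappa\omega\ell\sum\psi_j$ in norm. With $\bar p_k=(\max p_k)^+$, we obtain

$$
\bar p_{k+\ell}\le(1-\omega)^\ell\bar p_k+3\kappa H\psi_k+5\kappa^2\lambda^2\sum\psi_j .\tag{B.2}
$$

Fix a final time $t$ and a residue modulo $\lambda^2$. Cut $[0,t]$ at the integers with that residue, and apply (B.2) successively to the resulting blocks. Then average over the $\lambda^2$ residues. Each index $1\le j<t$ is a left endpoint for exactly one residue, and $(1-\omega)^{\lambda^2}\ge1/2$. Therefore

$$
\bar p_t\le(1-\omega)^t(\bar p_0+6\kappa H\psi_0)+\Bigl(\frac{6\kappa H}{\lambda^2}+10\kappa^2\lambda^2\Bigr)\sum_{j=0}^{t-1}(1-\omega)^{t-j}\psi_j .
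$$

We have $\bar p_0\le E_0$, $\psi_0\le3E_0$, $\kappa H\le1$ and $\kappa\lambda^2\le H/\lambda^2$. Thus $\bar p_t\le CB_t$.

*Upper bound on $z_k$.* For $0\le j\le k$, we have $B_j\le q^{j-k}B_k$. By (5.3),

$$
\omega z_k\le\omega(1-\omega)^kE_0+C\omega\sum_{j=0}^{k-1}(1-\omega)^{k-1-j}q^{j-k}B_k\le CB_k .
$$

*Lower bound on $z_k$.* Let $\pi^\star\in\Theta$ be greedy for $Q^\star$. Put $M=M^{\pi^\star}$, and let $M^\infty$ be the Cesàro limit of its powers. For $\mathcal B(s)=\{\pi^\star(s)\}$,

$$
G_{\mathcal B}(x)=\frac\gamma2(M-I)x\le G(x).
$$

Hence $M^\infty g_k\ge0$. Multiplying the recursions in (5.3) by $M^\infty$ and using $p_0=\omega z_0$, we get

$$
M^\infty z_k\ge-\bigl((1-\omega)^k+k\omega(1-\omega)^{k-1}\bigr)E_0\ge-Cq^kE_0 .
$$

By Lemma A.3, $G_{\mathcal B}(z_k)\le\xi_k$. Lemma A.2 with $b=\bar x=0$ gives $0\le u\le H\xi_k$ such that $M(z_k+u)\le z_k+u$. It follows that

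$$
z_k+u\ge M^\infty(z_k+u)\ge M^\infty z_k ,
$$

and so $z_k\ge-Cq^kE_0-H\xi_k$. Finally,

$$
\xi_k\le(1-\kappa)^kE_0+\kappa\sum_{j=0}^{k-1}(1-\kappa)^{k-1-j}\psi_j .
$$

Since $\omega H\le1$, $\omega\le\lambda^{-2}$ and $1-\kappa\le q$, this gives $\omega H\xi_k\le CB_k$.

We have proved $\omega\|z_k\|\le CB_k$. The bound on $w_k=p_k-\omega z_k$ follows. ∎

### B.6 Proof of Lemma 6.2

Let $\sigma_*$ be the smallest multiple of $\lambda$ that is at least $1/\omega$. Then $\lambda^2<\sigma_*\le2/\omega$ and $\log\sigma_*\le L$.

*One block.* Fix $t$ and a multiple $\sigma$ of $\lambda$ with $\lambda^2<\sigma\le\sigma_*$. Put $k=t+1-\sigma$ and $Y=Y_\sigma(t)$. A bar denotes the average over the indices $t-i$, $0\le i<\sigma$, with weights $(1+\kappa i)/\Lambda_\sigma$. Sums without limits run over $k\le j<k+\lambda$.

By Jensen's inequality,

$$
G(\bar x)\le\bar g=-Y/\Lambda_\sigma-\bar d .
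$$

We may therefore apply Lemma 5.2 with $\ell=\lambda$, $y=x_{t+1}$ and $b=\bar g$. By (6.1),

$$
v=\frac Y\sigma+d_k,\qquad b+v=\Bigl(\frac1\sigma-\frac1{\Lambda_\sigma}\Bigr)Y+d_k-\bar d .
$$

The coefficient of $Y$ in the last expression is nonnegative. Using $h_j=g_j+d_j$, we obtain

$$
\sum h_j+\frac\lambda\sigma Y\le\lambda\Bigl(\frac1\sigma-\frac1{\Lambda_\sigma}\Bigr)y_\sigma(t)+\mathcal E_\sigma(t),\tag{B.3}
$$

where

$$
\mathcal E_\sigma(t)=3H(\psi_k+\bar\psi)+\|g_{t+1}\|+4\kappa\lambda\sum\psi_j+\sum\varphi_j+2\lambda\varphi_k+\lambda\bar\varphi .
$$

*Monotonicity.* Let $a=(\Lambda_\sigma-\Lambda_{\sigma-\lambda})/\lambda$. This is the mean of the weights $1+\kappa i$ for $\sigma-\lambda\le i<\sigma$, and each of them is within $\kappa\lambda$ of $a$. Also $1\le a\le1+\kappa\sigma$, so $a\lambda/\sigma\le1$. By (B.3),

$$
\begin{aligned}
Y_{\sigma-\lambda}(t)&\le\Bigl(1-\frac{a\lambda}\sigma\Bigr)Y+a\Bigl(\sum h_j+\frac\lambda\sigma Y\Bigr)+\kappa\lambda\sum\psi_j\\
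&\le\Bigl(1-\frac{a\lambda}{\Lambda_\sigma}\Bigr)y_\sigma(t)+2a\,\mathcal E_\sigma(t).
\end{aligned}
$$

The coefficient of $y_\sigma(t)$ is exactly $\Lambda_{\sigma-\lambda}/\Lambda_\sigma$. Since $\Lambda_j\ge j(1+\kappa j)/2$ and $\sigma-\lambda\ge\sigma/2$, we have $a/\Lambda_{\sigma-\lambda}\le8/\sigma$. Hence

$$
\frac{y_{\sigma-\lambda}(t)}{\Lambda_{\sigma-\lambda}}\le\frac{y_\sigma(t)}{\Lambda_\sigma}+\frac{16}\sigma\,\mathcal E_\sigma(t).\tag{B.4}
$$

*Summation.* All lags in $\mathcal E_\sigma$ are at most $2/\omega$. Lemma A.3 and $\kappa\lambda^2\le1$ therefore give

$$
[\mathcal E_\sigma]\le C(H\Psi+\lambda\Phi).
$$

Take the weighted sum of (B.4) over $t\le N$. Then sum over $\sigma=\lambda^2+\lambda,\ \lambda^2+2\lambda,\dots,\sigma_*$. The corresponding values of $1/\sigma$ sum to at most $L/\lambda$, so

$$
\frac{J_{\lambda^2}}{\Lambda_{\lambda^2}}\le\frac{J_{\sigma_*}}{\Lambda_{\sigma_*}}+CL\Bigl(\frac H\lambda\Psi+\Phi\Bigr).
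$$

*The longest window.* For every integer $j$,

$$
\|z_j\|+\frac2\omega\|w_j\|\le\frac\kappa{\omega^2}\varphi_j .
$$

Combine this with (6.1), the identity $x_{t+1}=x_t+w_t+h_t$, and $1/\kappa\le1/\omega$. We obtain

$$
\|Y_{\sigma_*}(t)\|\le\frac{2\kappa}{\omega^2}\bigl(\varphi_{t+1-\sigma_*}+\varphi_t\bigr)+\psi_t .
$$

Since $\Lambda_{\sigma_*}\ge\kappa/(2\omega^2)\ge1/(2\kappa)$, it follows that $J_{\sigma_*}/\Lambda_{\sigma_*}\le C\Phi+2\kappa\Psi$. The bound $\Lambda_{\lambda^2}\le2\lambda^2$ completes the proof. ∎

### B.7 Proof of Lemma 6.3

Let $1\le\sigma<\lambda^2$ and $k=t-\sigma$. By (5.1) and (A.1),

$$
x_{k+1}-x_{t+1}\le W_k(x_k-x_t)+m_k-m_t .
$$

By part 1 of Lemma A.3,

$$
w_{k+1}\le W_kw_k+\kappa(\xi_k+2\psi_k).
$$

Add $\sigma$ times the second inequality to the first. Using (6.1) and (5.2), we get

$$
Y_\sigma(t)\le W_kY_\sigma(t-1)+e_\sigma(t),\qquad e_\sigma(t)=\kappa\sigma(\xi_k+2\psi_k)+2\kappa\sum_{j=k}^{t-1}\psi_j .
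$$

Since $2W_k-I$ is stochastic,

$$
2Y_\sigma(t)-Y_\sigma(t-1)\le y_\sigma(t-1)+2e_\sigma(t).
$$

The definition of $Y$ also gives the identity

$$
Y_\sigma(t)+Y_\sigma(t-1)=Y_{\sigma+1}(t)+Y_{\sigma-1}(t-1)+\kappa h_k .
$$

Adding the last two displays and taking maxima yields

$$
3y_\sigma(t)\le y_{\sigma+1}(t)+y_\sigma(t-1)+y_{\sigma-1}(t-1)+3e_\sigma(t).
$$

By Lemma A.3, $[e_\sigma]\le C\kappa\sigma\Psi$. Thus

$$
3J_\sigma\le J_{\sigma+1}+\theta J_\sigma+\theta J_{\sigma-1}+C\kappa\sigma\Psi .
$$

The definition of $Y$ gives $J_\sigma,J_{\sigma-1}\le C\sigma\Psi$, and $\theta-1\le\kappa$. Therefore

$$
J_{\sigma+1}-J_\sigma\ge J_\sigma-J_{\sigma-1}-C\kappa\sigma\Psi .
$$

Since $J_0=0$, each of the first $\lambda^2$ increments of $J$ is at least $J_1-C\kappa\lambda^4\Psi$. Sum these increments and use $\kappa\lambda^4=1/\lambda$. ∎

### B.8 Proof of Theorem 6.1

Fix $N\ge0$ and put

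$$
S=E_0+\frac{\kappa H}{\lambda^2}\Psi .
$$

Since $\theta q\le1-\omega/4$, the sequence in Lemma 6.1 satisfies

$$
\max_{0\le k\le N+1}\theta^kB_k\le S,\qquad\sum_{k=0}^{N+1}\theta^kB_k\le\frac{4S}\omega.\tag{B.5}
$$

We use summation by parts in the form

$$
\sum_{k=0}^N\theta^k(u_{k+1}-u_k)=\theta^Nu_{N+1}-u_0-\frac\omega2\sum_{k=1}^N\theta^ku_k .\tag{B.6}
$$

*Velocities.* Fix a coordinate $i$ and apply (B.6) to $u_k=z_k(i)$. Lemma 6.1 and (B.5) give

$$
\Bigl|\sum_{k=0}^N\theta^kw_k(i)\Bigr|\le\frac{CS}\omega .
$$

They also bound $\sum_{k=0}^N\theta^kw_k(i)^+$ by $CS/\omega$. Since $|a|=2a^+-a$,

$$
\omega\sum_{k=0}^N\theta^k|w_k(i)|\le CS.\tag{B.7}
$$

Sum (B.7) over the coordinates, use Lemma 6.1 for $z_k$, and include the negative indices. This gives

$$
\kappa\Phi\le CnS+\frac{2E_0}\omega.\tag{B.8}
$$

*Accelerations.* Next apply (B.6) to $u_k=w_k(i)$. The upper bound on $w_{N+1}$ and (B.7) give

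$$
\kappa\sum_{k=0}^N\theta^kh_k(i)\le CS .
$$

Since $Y_1(k)=-h_k$, we have $|h_k(i)|\le h_k(i)+2y_1(k)$. Summing over the coordinates yields

$$
\kappa\Psi\le CnS+2n\kappa J_1+\kappa\Phi.\tag{B.9}
$$

*Closing the estimate.* Lemmas 6.2 and 6.3 give $J_1\le CL(H\Psi/\lambda+\Phi)$. Insert this bound, (B.8) and the definition of $S$ into (B.9). We obtain

$$
\kappa\Psi\le C\Bigl(\frac{nLH}\lambda+\frac{n^2LH}{\lambda^2}\Bigr)\kappa\Psi+\frac{Cn^2L}\omega E_0 .
$$

Both fractions in parentheses are at most $4/C_0$. Choose $C_0$ so large that the coefficient of $\kappa\Psi$ on the right is at most $1/2$. Since $\Psi$ is finite, it follows that

$$
\kappa\Psi\le\frac{Cn^2L}\omega E_0,\qquad\text{and hence}\qquad S\le\frac{CE_0}\omega .
$$

Finally, Lemma 6.1 and (B.5) give

$$
\|Q_N-Q^\star\|=\|z_{N+1}\|\le\frac{CS}\omega\,\theta^{-N}\le\frac C{\omega^2}\Bigl(1-\frac\omega2\Bigr)^NE_0 .
$$

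As $N$ was arbitrary, the theorem follows. ∎

### B.9 Proof of Corollary 6.1

Take $\lambda=\lceil C_0n\tau L\rceil$. If $1-\gamma\le2\lambda^{-5}$, apply Theorem 6.1 and use $\log(1/\omega)\le L$.

Otherwise, take $\alpha=1$ and $\beta=\eta=0$. This is standard QVI, whose error contracts by $\gamma$ at each step. In this case $1/(1-\gamma)\le\lambda^{5/2}/\sqrt{1-\gamma}$, so the stated bound again holds.

The same argument applies with any upper bound in place of $\tau$. ∎
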